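# Unfairness Depends on the Yardstick: Which Fairness Measures Survive Strategic Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Estornell, Das, Liu and Vorobeychik showed that strategic agents can make a group-fair classifier less fair than the conventional classifier it replaced, and they traced this *fairness reversal* to selectivity. Their measure of unfairness is the difference between two groups' rates. We ask which other ways of comparing the rates can be reversed.

For thresholds in monotone populations we classify all smooth measures. A measure is immune exactly when it cannot be improved by rejecting applicants at random, or cannot be improved by accepting them at random. The impact ratio of the four-fifths rule is immune. Among symmetric quasi-convex measures, only functions of the difference obey the selectivity law.

With several features, no measure is immune if the learner may reweight the features, but the ratio still gives guarantees. For independent features with increasing hazard rates and per-feature budgets, an additive score is immune exactly when every feature has diminishing returns. The proof uses a tail version of Efron's monotonicity theorem. For convex acceptance regions and shifted log-concave groups, manipulation can lower an impact ratio $\rho$ only to $\rho^\kappa$, and we find the sharp exponent $\kappa$ for every norm.

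## 1 Introduction

A lender or admissions office that adopts a fair classifier must choose which rate to compare across groups, such as the selection rate or the false positive rate. It must also choose how to compare the two numbers. Learning algorithms usually subtract them. The four-fifths rule of US employment practice divides them. Epidemiologists take an odds ratio. These choices agree on what perfect fairness is, so the second decision can look like a matter of convenience.

Estornell et al. (2021, 2023) studied what happens when applicants can misreport their features. Using the difference of rates, they proved that a fair threshold becomes less fair than the most accurate threshold, at some manipulation budget, exactly when it is the more selective of the two. We investigate how much of this is due to the subtraction. Which measures can be reversed, and what does a score earned on truthful data guarantee once agents respond?

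**Summary of results:** For a single feature, Theorem 1 sorts all smooth measures into three classes: those never reversed, those reversed only for selective classifiers, and those reversed for inclusive classifiers too. The impact ratio, the difference and the odds ratio lie in the first, second and third class respectively. Theorem 2 shows that the worst difference manipulation can produce is exactly one minus the truthful impact ratio.

For several features, Theorem 3 shows that no measure prevents reversal between differently weighted linear classifiers. Two positive results remain. Theorem 5 identifies the additive scores on which the ratio is immune, using a probabilistic result of separate interest (Theorem 4). Theorem 6 gives the exact worst-case loss of impact ratio for convex classifiers with correlated features. For monotone classifiers, Euclidean costs and an equal advantage in each of $d$ features, the exponent is $(1+\sqrt d)/2$.

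**Lotteries and fairness:** An institution can halve its difference of rates by rejecting a random half of its accepted applicants. It can also do so by accepting a random half of the rejected ones. The difference thus rewards movement toward both trivial classifiers and peaks somewhere between them. Manipulation lowers the effective threshold, so it can carry a classifier over that peak. The impact ratio gives no credit for random rejection and has no peak. Theorem 1 shows that this test is exact: agents can reverse a measure precisely when the institution could game it with both kinds of lottery.

## 2 Related Work

Three lines of work bear on our question.

The first is fairness in strategic classification (Hardt et al., 2016). Hu et al. (2019) and Milli et al. (2019) study the unequal burdens of manipulation. Keswani and Celis (2023) and Diana et al. (2024) design fair learners that model agents' costs, and Lv et al. (2026) vary what agents know about the fairness constraint. Rosenfeld and Rosenfeld (2024) optimize accuracy under unknown costs. Closest to us are Estornell et al. (2021, 2023). We use their model, their reduction of manipulation to a shift of the threshold, and their unimodality argument. They hold the measure fixed, whereas we range over all measures.

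The second concerns how disparities move with a cutoff. Scanlan (2006) observed that lowering a cutoff tends to shrink relative differences in acceptance and enlarge those in rejection. He also described the opposing patterns of the difference and the odds ratio. Lambert and Subramanian (2014) and Thomas and Hettmansperger (2017) give conditions for his rule. The monotonicity of the two ratios in one dimension is therefore known. Our contributions are the classification, including its converse directions, and the multivariate results.

The third is stochastic monotonicity. Efron (1965) proved that independent variables with log-concave densities are jointly stochastically increasing in their sum. Saumard and Wellner (2018) and Pellerey and Navarro (2022) study dependent variables. We condition on the sum exceeding a level and obtain joint monotonicity from increasing hazard rates alone. To our knowledge this statement is new. Theorem 6 uses the localization method of Kannan, Lovász and Simonovits (1995).

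## 3 Preliminaries

An agent has features $x$, a group $g\in\{0,1\}$ and a label $y\in\{0,1\}$. Classifiers see only $x$. The *reference population* is everyone for positive rates (PR), the agents with $y=1$ for true positive rates (TPR), and those with $y=0$ for false positive rates (FPR). Assumptions on $(x,g)$ refer to this population, and every result holds for all three choices.

Let $p_g$ be the accepted fraction of group $g$ in the reference population, with group 1 advantaged. Put $T=\{(p_0,p_1):0<p_0\le p_1<1\}$, with interior $T^\circ$.

**Definition 1 (Disparity measure).** A *disparity measure* is a continuous $\Delta:T\to[0,\infty)$ that vanishes when $p_0=p_1$ and is $C^2$ on $T^\circ$, with $\partial_0\Delta<0<\partial_1\Delta$ there.

The *gap* is $p_1-p_0$. The *impact ratio* is $\rho=p_0/p_1$, and its disparity measure is $1-\rho$.

**Definition 2 (Lotteries).** $\Delta$ is *rejection-proof* if $\Delta(tp)\ge\Delta(p)$ for all $p\in T$ and $t\in(0,1]$. It is *acceptance-proof* if $\Delta(tp+(1-t)(1,1))\ge\Delta(p)$ for all such $p,t$.

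Within a hypothesis class, the baseline $f_C$ minimizes error on truthful data. The fair classifier $f_F$ minimizes $(1-\alpha)\cdot\text{error}+\alpha\Delta$ on truthful data, where $\alpha\in(0,1)$. A strategic agent is accepted if some accepted report $x'$ has cost $c(x,x')\le B$. Labels do not change. Whenever we evaluate $\Delta$, we exclude classifiers and budgets that make a rate 0 or 1.

**Definition 3 (Reversal).** $f_F$ is *reversed* if its disparity is strictly below that of $f_C$ on truthful data and strictly above it when agents respond to each classifier.

## 4 Classifiers on a Single Variable

### 4.1 Preparations

Let $x$ range over an open interval, and consider classifiers $\mathbb I[x\ge\theta]$. The fair threshold is *selective* if $\theta_F>\theta_C$ and *inclusive* if $\theta_F<\theta_C$.

We allow any cost with $c(x,x)=0$ for which enlarging an upward move, at either end, does not make it cheaper. As in Estornell et al., a threshold $\theta$ then acts like $\theta^{(B)}=\inf\{x\le\theta:c(x,\theta)\le B\}$. This value is at most $\theta$ and is nondecreasing in $\theta$.

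**Definition 4 (Monotone population).** The groups have positive continuous densities $h_0,h_1$, and $h_1/h_0$ is nondecreasing and not constant.

In such a population $\mathbb P(g=1\mid x)$ is nondecreasing. As $\theta$ varies, the rates trace a concave $C^1$ curve $p_1=\Gamma(p_0)$ through $T^\circ$, from $(0,0)$ to $(1,1)$.

Let $U(\theta)$ be the truthful disparity of $\theta$. We say that $U$ has a *hill* if $U'(s)>0>U'(t)$ for some $s<t$, and a *valley* if $U'(s)<0<U'(t)$ for some $s<t$. All proofs appear in the supplement.

**Lemma 1.** *Reversal of a selective threshold requires a hill, and reversal of an inclusive threshold requires a valley. Conversely, given a hill (valley), there are an increasing label probability $\mathbb P(y=1\mid x)$, a weight $\alpha$ and a budget for which $\theta_F$ is selective (inclusive) and is reversed under the cost $|x-x'|$.*

### 4.2 Which measures can be reversed

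The level curve of $\Delta$ through $p$ is locally a graph $p_1=\psi(p_0)$, with slope $\sigma(p)=-\partial_0\Delta/\partial_1\Delta>0$. Define
$$\Omega=\Big\{p\in T^\circ:\ \frac{1-p_1}{1-p_0}<\sigma(p)<\frac{p_1}{p_0}\Big\}.$$
These are the rates at which both lotteries reduce $\Delta$ to first order. Call $\Delta$ *immune* if no monotone population, label distribution, weight, cost and budget produce a reversal.

**Theorem 1.** *Let $\Delta$ be a disparity measure.*

1. *$\Delta$ is immune if and only if it is rejection-proof or acceptance-proof. This is equivalent to $\Omega=\emptyset$.*
2. *If $\Delta$ is not immune, a selective fair threshold is reversed in some monotone population.*
3. *An inclusive fair threshold is reversed in some monotone population if and only if a level curve has $\psi''<0$ at a point of $\Omega$.*

*Proof sketch.* Hills and valleys arise where $\Gamma$ is tangent to a level curve. The inequalities defining $\Omega$ describe the slopes that a strictly concave $\Gamma$ can have at $p$. Bending $\Gamma$ sharply there gives a hill. A valley needs a level curve that bends more than $\Gamma$ does. ∎

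Monotonicity is stronger than the single-crossing assumption of Estornell et al., and some strengthening is necessary. The proof also shows that under single crossing alone, no measure is immune.

Call $\Delta$ *symmetric* if $\Delta(p_0,p_1)=\Delta(1-p_1,1-p_0)$, so that it does not matter whether acceptances or rejections are counted. It is *quasi-convex* if its sublevel sets are convex, so that mixing two classifiers is never worse than using the worse one.

**Corollary 1.** *No symmetric measure is immune. A symmetric quasi-convex measure rules out the reversal of inclusive thresholds if and only if it is a function of the gap.*

Within this class, the link between reversal and selectivity characterizes the gap.

**What truthful rates guarantee:** An institution may care about the gap even though it can be reversed. The impact ratio is then still the quantity to control.

**Theorem 2.** *Suppose $\Delta(tp)\le\Delta(p)$ for all $p$ and $t\in(0,1]$, as holds for the gap. Fix truthful rates $p\in T^\circ$ with impact ratio $\rho$. Over all monotone populations and thresholds with these rates, and all costs and budgets, the supremum of the disparity after manipulation is $\lim_{t\uparrow1}\Delta(t\rho,t)$. For the gap it is $1-\rho$.*

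A threshold that passes the four-fifths rule therefore has a gap of at most $0.2$ at every budget. A small truthful gap gives no such protection: the rates $(0.0001,0.01)$ allow a later gap approaching $0.99$.

## 5 Multivariate Classifiers

With several features, the two classifiers can rely on features that differ in how cheaply they can be manipulated. No choice of measure compensates for this.

**Theorem 3.** *For every disparity measure there is a distribution on at most two features, with $\mathbb P(y=1\mid x)$ and $\mathbb P(g=1\mid x)$ nondecreasing, in which an optimal fair linear classifier is reversed under a Mahalanobis cost.*

Two questions remain. Does immunity hold when the learner chooses a cutoff on a fixed score and agents manipulate the underlying features? And how much of its own impact ratio can a classifier lose?

### 5.1 Additive scores

A random variable is *IFR* (has increasing failure rate) if it has a density and $\mathbb P(Y\ge t)$ is log-concave in $t$. Variables with log-concave densities are IFR. Passing one through a concave increasing function can destroy log-concavity of the density, so Efron's theorem does not cover nonlinear scores. The next result does.

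**Theorem 4.** *Let $Y_1,\dots,Y_d$ be independent and IFR, and let $\phi$ be bounded, Borel and nondecreasing in each coordinate. Then*
$$\theta\mapsto\mathbb E\big[\phi(Y_1,\dots,Y_d)\ \big|\ Y_1+\dots+Y_d\ge\theta\big]$$
*is nondecreasing wherever the event has positive probability.*

*Proof sketch.* We add one variable at a time and compare the law on the boundary, where the sum equals $\theta$, with the law above it. Two moves increase the expectation of $\phi$: raising the new variable, and resampling the old variables conditionally on a larger sum. The two hazard rate conditions let these moves turn the first law into the second. ∎

Call a population on $\mathbb R^d$ *regular* if its features are independent and IFR and $\mathbb P(g=1\mid x)$ is nondecreasing in each feature. Consider a score $s(x)=\sum_i u_i(x_i)$, where each $u_i:\mathbb R\to\mathbb R$ is $C^2$ with $u_i'>0$. Agents may change feature $i$ by up to $B_i\ge0$. Under cutoff $\theta$, they are accepted exactly when $s(x+\mathbf B)\ge\theta$.

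**Theorem 5.** *Let $d\ge2$.*

1. *Suppose every $u_i$ is concave. In every regular population, the impact ratio is nonincreasing in $\theta$ and nondecreasing in each $B_i$. Under every rejection-proof measure, the fair cutoff is never reversed and manipulation never increases the disparity of any cutoff. If $s$ is linear, these conclusions hold for every norm cost.*
2. *If some $u_i$ is not concave, there is a regular population in which the fair cutoff for $1-\rho$ is reversed.*

### 5.2 Convex classifiers

We now allow correlated features, non-additive classifiers and the cost $\|x-x'\|$ for any norm, with unit ball $K$. Group 0 follows a log-concave probability measure $\mu$ on $\mathbb R^d$, and group 1 follows its translate by $\delta$.

Fix a convex cone $C\subset\mathbb R^d\setminus\{0\}$ with $w\cdot\delta>0$ on $C$. The acceptance region $A$ is closed and convex, has $\mu(A)>0$, and has all its inner normals in $C$. Taking $C$ to be the nonzero nonnegative vectors gives all monotone convex classifiers. Define
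$$\kappa=\sup\Big\{\frac{(w\cdot n)(w'\cdot\delta)}{(w\cdot\delta)(w'\cdot n)}:\ w,w'\in C,\ \ n\in\arg\max_{z\in K}w'\cdot z\Big\}\ \ge1,$$
and assume it is finite. Here $n$ is a best manipulation direction against the weights $w'$. Write $\rho_B$ for the impact ratio at budget $B$.

**Theorem 6.** *For every budget, $\rho_B\ge\rho_0^{\kappa}$, and the gap is at most $1-\rho_0^\kappa$. For every norm, $\delta$, $C$ and $\rho_0\in(0,1)$, both bounds are best possible.*

*Proof sketch.* Localization reduces the inequality to exponential measures on a segment, where the accepted set is an interval. Manipulation multiplies the sensitivity of each endpoint to the group shift by at most $\kappa$. An intersection of two half-spaces approaches equality. ∎

For a linear classifier, $C$ is a ray and $\kappa=1$ under every norm. For monotone classifiers and Euclidean costs,
$$\kappa=\max_i\ \max_{n\ge0,\ \|n\|_2=1}\frac{n_i\,(n\cdot\delta)}{\delta_i}=\frac12\Big(1+\frac{\|\delta\|_2}{\min_i\delta_i}\Big).$$
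The inner maximum is attained on the bisector of $e_i$ and $\delta$. With nine equally shifted features $\kappa=2$, so a ratio of $0.8$ can fall toward $0.64$ but no lower.

## 6 Examples

**Common measures.** Theorem 1 and Corollary 1 give the following.

| Measure | Fair thresholds that can be reversed |
|---|---|
| $1-p_0/p_1$ and $1/p_0-1/p_1$ (rejection-proof) | none |
| $1-(1-p_1)/(1-p_0)$ (acceptance-proof) | none |
| gap | selective only |
| log odds ratio, Jensen–Shannon divergence | selective and inclusive |

**The selectivity law can run backwards.** Let the groups be $N(0,1)$ and $N(\delta,1)$ with $\delta>0$. Use the log odds ratio and the cost $|x-x'|$. Then
$$U(\theta)=\int_{\theta-\delta}^{\theta}\big(\lambda(z)+\lambda(-z)\big)\,dz,$$
where the normal hazard rate $\lambda$ is strictly convex (Sampford, 1953). So $U$ is strictly convex, with its minimum at $\delta/2$. By Lemma 1, no selective fair threshold is reversed. Every inclusive one is reversed once $\theta_C-B\le\delta/2$.

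**Theorem 4 needs tail conditioning.** Let $Y_1$ have density proportional to $e^{y^2}$ on $[0,1]$. It is IFR because this density increases. Let $Y_2$ be uniform on $[0,1/2]$. Given $Y_1+Y_2=t\in(1/2,1)$, the density of $Y_2$ is proportional to $e^{y^2-2ty}$. Thus $Y_2$ stochastically decreases in $t$, and Efron's conclusion fails.

**Theorem 6 needs convexity.** Let $\mu$ be uniform on $[-M,M]\times[0,1/2]$, let $\delta=(1,1)$, and accept when $x_1\ge0$ or $x_2\ge2$. Under Euclidean costs, $\rho_0\to1$ but $\rho_1\to1/2$ as $M\to\infty$.

## Supplement

### A label construction

Fix a reference law of $(x,g)$, a score $s$, and a cutoff $t$ near which $s(x)$ has a positive continuous density. Choose a continuous, strictly increasing $\eta:\mathbb R\to[1/4,3/4]$ with $\eta(t)=1/2$, and set $\mathbb P(y=1\mid x,g)=\eta(s(x))$. For TPR or FPR, let $(x,g)$ follow the reference law reweighted by $1/\eta$ or $1/(1-\eta)$ respectively. Conditioning on the label then returns the reference law.

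The classifier $\mathbb I[s\ge t]$ is the unique most accurate one, up to null sets. As a function of the cutoff, error is monotone on each side of $t$, strictly so near $t$, and has derivative zero at $t$.

Let $U$ and $\tilde U$ be a cutoff's disparity before and after manipulation. Suppose both are $C^1$ near $t$ and
$$U'(t)\,\tilde U'(t)<0.\tag{1}$$
Since $U\ge0$, fair cutoffs $\theta_F$ exist for small $\alpha$ and tend to $t$ as $\alpha\to0$. The fair objective has derivative $\alpha U'(t)\ne0$ at $t$, so $\theta_F\ne t$. Because $\theta_F$ has larger error, $U(\theta_F)<U(t)$. For small $\alpha$, then, $\theta_F-t$ has the sign of $-U'(t)$, and (1) gives $\tilde U(\theta_F)>\tilde U(t)$. This is a reversal.

### Proofs for a single variable

**Proof of Lemma 1.** If there is no valley, the mean value theorem gives $U(b)\ge\min\{U(a),U(c)\}$ whenever $a\le b\le c$. Suppose $\theta_F<\theta_C$ and $U(\theta_F)<U(\theta_C)$. The triple $\theta_F^{(B)}\le\theta_F\le\theta_C$ gives $U(\theta_F^{(B)})\le U(\theta_F)<U(\theta_C)$. The triple $\theta_F^{(B)}\le\theta_C^{(B)}\le\theta_C$ then gives $U(\theta_C^{(B)})\ge U(\theta_F^{(B)})$, so there is no reversal. If there is no hill, apply this argument to $-U$ with $C$ and $F$ exchanged.

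For the converse, take $s<t$ from the hill or valley and set $B=t-s$. Then $\tilde U(\theta)=U(\theta-B)$ satisfies (1). The resulting threshold is selective if $U'(t)<0$ and inclusive if $U'(t)>0$. ∎

**Proof of Theorem 1.** At $t=1$, the derivatives of $\Delta(tp)$ and $\Delta(tp+(1-t)(1,1))$ are
$$p_0\,\partial_1\Delta\cdot\Big(\frac{p_1}{p_0}-\sigma\Big)\quad\text{and}\quad(1-p_0)\,\partial_1\Delta\cdot\Big(\sigma-\frac{1-p_1}{1-p_0}\Big).$$
So $\Delta$ is rejection-proof exactly when $\sigma\ge p_1/p_0$ throughout $T^\circ$. It is acceptance-proof exactly when $\sigma\le(1-p_1)/(1-p_0)$ throughout. These inequalities define disjoint, relatively closed subsets of the connected set $T^\circ$. Hence $\Omega$ is empty exactly when one of them holds everywhere.

Put $V(z)=\Delta(z,\Gamma(z))$. Since $U(\theta)=V(p_0(\theta))$ and $p_0'<0$, the function $U$ has a hill (valley) exactly when $V$ does. We have
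$$V'=\partial_1\Delta\cdot(\Gamma'-\sigma),\qquad\frac{1-p_1}{1-p_0}\le\Gamma'\le\frac{p_1}{p_0}.\tag{2}$$
The inequalities follow from concavity, and they are strict if $\Gamma$ is strictly concave. If $\Omega=\emptyset$, then $V$ is monotone, and Lemma 1 gives immunity.

At a critical point of $V$ near which $\Gamma$ is $C^2$, subtract the second derivative of the constant $\Delta(z,\psi(z))$ from $V''$. This gives
$$V''=\partial_1\Delta\cdot(\Gamma''-\psi'').\tag{3}$$

Now let $p\in\Omega$ and $k>0$. Choose a positive, continuous, nonincreasing function $\Gamma'$ on $[0,1]$ that:

- equals $\sigma(p)-k(z-p_0)$ in a small neighborhood of $p_0$;
- has average $p_1/p_0$ on $[0,p_0]$;
- has average $(1-p_1)/(1-p_0)$ on $[p_0,1]$.

This is possible because the first average exceeds $\sigma(p)$ and the second lies in $(0,\sigma(p))$. The densities $h_0=1$ and $h_1(x)=\Gamma'(1-x)$ on $(0,1)$ form a monotone population with curve $\Gamma$. It has $V'(p_0)=0$, and $V''(p_0)$ has the sign of $-k-\psi''(p_0)$. Large $k$ gives a hill, which completes parts 1 and 2 by Lemma 1. If $\psi''(p_0)<0$, small $k$ gives a valley.

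It remains to exclude valleys when $\psi''\ge0$ throughout $\Omega$. A valley yields $a<b<c$ with $V(b)<\min\{V(a),V(c)\}$. Replace $\Gamma$ by $(1-\epsilon)\Gamma_N+\epsilon(2z-z^2)$, where $\Gamma_N$ is its $N$th Bernstein polynomial. For large $N$ and small $\epsilon$, the strict inequality persists. The new curve is increasing, has the same endpoints, and has negative second derivative. The new $V$ has a local minimum in $(a,c)$. By (2), this point lies in $\Omega$. By (3), $V''<0$ there, a contradiction.

Finally, single crossing requires only that $\Gamma'-1$ change sign once, from positive to negative. The first average above exceeds 1 and the second is below 1, so the three conditions can then be met at any $p\in T^\circ$. Every measure therefore has a hill in some single-crossing population, and the label construction gives a reversal. ∎

**Proof of Corollary 1.** Differentiating the symmetry gives $\sigma=1$ on the line $p_0+p_1=1$. Every point of $T^\circ$ with $\sigma=1$ lies in $\Omega$, so $\Delta$ is not immune.

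Quasi-convexity gives $\psi''\le0$ everywhere. If inclusive thresholds are never reversed, Theorem 1 forces $\psi''=0$ on $\Omega$. Consider a segment $L=\{p_1-p_0=c\}\cap T^\circ$ with $0<c<1$. The subset of $L$ where $\sigma=1$ is nonempty and closed. It is also open, since at such a point the level curve is locally straight with slope 1 and so coincides locally with $L$. Hence $\sigma=1$ on all of $L$, and $\Delta$ is constant on $L$. Conversely, a function of the gap has straight level curves, so part 3 of Theorem 1 applies. ∎

**Proof of Theorem 2.** Manipulation moves $p$ to a point $q$ further along $\Gamma$. Concavity gives $q_0\ge\rho q_1$. Therefore
$$\Delta(q)\le\Delta(\rho q_1,q_1)\le\lim_{t\uparrow1}\Delta(t\rho,t).$$
For any $t\in(p_1,1)$, take $\Gamma(z)=z/\rho$ on $[0,t\rho]$ and continue it to $(1,1)$ with positive, continuous, nonincreasing slope. A suitable budget moves $p$ to $(t\rho,t)$. ∎

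### Proofs for several variables

**Proof of Theorem 3.** If $\Delta$ is not immune, the single-feature construction above suffices. Suppose it is immune. Take equally likely groups with $x\mid g\sim N((g,g),I)$, and apply the label construction with $s(x)=x_1$ and $t=0$. Then $f_C=\mathbb I[x_1\ge0]$.

Half-planes whose error tends to the minimum converge to $f_C$. So for small $\alpha$ a fair optimum exists and has the form $\mathbb I[x_1+\beta x_2\ge\theta]$, with $(\beta,\theta)\to0$ as $\alpha\to0$. This holds for any nonnegative extension of $\Delta$ to $p_0>p_1$.

We claim that $\beta\ne0$. Otherwise let $m=\mathbb E[x_2\mid x_1=\theta]\in(0,1)$, and consider $\mathbb I[x_1+\tau(x_2-m)\ge\theta]$. At $\tau=0$ the error has derivative zero, while $dp_g/d\tau$ has the sign of $g-m$. So $d\Delta/d\tau>0$, contradicting optimality. In particular $f_F\ne f_C$, and $f_F$ is strictly fairer.

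The two weight vectors are therefore linearly independent, and a Mahalanobis norm can assign them any two positive dual norms. At budget 1, we can thus lower their effective cutoffs by any two positive amounts.

Let $U$ be the disparity of thresholds on $x_1$. Their curve $\Gamma$ is strictly concave, so $U'(0)\ne0$ by (2). Fix $\epsilon>0$ with $U(-\epsilon)\ne U(0)$, and then take $\alpha$ small. If $U(-\epsilon)<U(0)$, lower the cutoff of $f_C$ by $\epsilon$ and that of $f_F$ by a sufficiently small amount. If $U(-\epsilon)>U(0)$, do the opposite. By continuity, either case gives a reversal. ∎

For the next two theorems, let $Z$ be a random vector and $R$ a real variable with a density. Call $(Z,R)$ *tail-monotone* if $\mathbb E[\phi(Z)\mid R\ge r]$ is nondecreasing in $r$ for every bounded nondecreasing Borel $\phi$. This function of $r$ is locally absolutely continuous. Its derivative is the hazard rate of $R$ times $\mathbb E[\phi\mid R\ge r]-\mathbb E[\phi\mid R=r]$. So tail-monotonicity is equivalent to
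$$\mathbb E[\phi(Z)\mid R=r]\le\mathbb E[\phi(Z)\mid R\ge r]\tag{4}$$
for each $\phi$ and almost every $r$ at which the density of $R$ is positive.

**Lemma 2.** *Let $(Z,R)$ be tail-monotone, let $Y$ be independent of $(Z,R)$, and let $R$ and $Y$ be IFR. Then $((Y,Z),Y+R)$ is tail-monotone.*

*Proof.* Let $f,F$ be the density and survival function of $Y$, and let $q,Q$ be those of $R$. Choose versions such that $f/F$ and $q/Q$ are nondecreasing where defined, and each density vanishes where its survival function does.

Fix $\theta$ such that $P=\mathbb P(Y+R\ge\theta)>0$ and $D=\int f(\theta-r)q(r)\,dr\in(0,\infty)$. On the half-line $\{Q>0\}$, define
$$a(r)=\frac{F(\theta-r)}P,\qquad b(r)=\frac{f(\theta-r)}D,\qquad M(r)=\mathbb E[a(R)-b(R)\mid R\ge r].$$
Then $\mathbb Ea(R)=\mathbb Eb(R)=1$, $a'=(D/P)b$, and $a(-\infty)=M(-\infty)=0$. Almost everywhere,
$$M'Q=(M-a+b)\,q.\tag{5}$$

*Step 1: $M'\ge0$.* Where $a>0$, write $a-b=a(1-b/a)$. Both factors are nondecreasing, because $Y$ is IFR. Where $a=0$, also $b=0$. So once $a-b$ is positive, it stays positive and is nondecreasing.

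If $(a-b)(r)>0$, this gives $M(r)\ge(a-b)(r)$. Otherwise $a-b\le0$ on $(-\infty,r]$. Since $a(R)-b(R)$ has mean zero, $M(r)\ge0\ge(a-b)(r)$. In both cases (5) gives $M'\ge0$.

*Step 2: $M\le a$.* By Fubini's theorem,
$$Q(r)\big(a(r)-M(r)\big)=\int_r^\infty bq-\int_r^\infty a'Q=\int_r^\infty b\Big(q-\frac DPQ\Big).$$
The last integral tends to zero as $r\to-\infty$. Because $R$ is IFR, its integrand changes sign at most once, from negative to positive. So the integral is nonnegative for every $r$. In particular $M\le1/P$, and $M'$ is integrable.

*Step 3: comparison.* Let $\phi$ be bounded, Borel and nondecreasing. Using a regular conditional law, put $k(s,r)=\mathbb E[\phi(\theta-s,Z)\mid R=r]$. This is nonincreasing in $s$, and
$$\mathbb E[\phi\mid Y+R\ge\theta]=\iint_{s\le r}k(s,r)\,a'(s)\,q(r)\,ds\,dr,$$
$$\mathbb E[\phi\mid Y+R=\theta]=\int k(r,r)\,b(r)\,q(r)\,dr.$$
Split $a'=M'+(a-M)'$ in the double integral.

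For the first part, apply (4) to $\phi(y,\cdot)$ for each $y$. By Fubini's theorem, for almost every $\theta$,
$$\int_s^\infty k(s,r)q(r)\,dr\ge Q(s)k(s,s)$$
at almost every $s$ with $q(s)>0$. The function $M'$ is nonnegative and vanishes almost everywhere on $\{q=0\}$. So the first part is at least $\int k(s,s)M'(s)Q(s)\,ds$.

For the second part, fix $r$. On $(-\infty,r]$, the function $k(\cdot,r)-k(r,r)$ is nonnegative and nonincreasing, so it is a positive mixture of indicators of left half-lines. By Step 2, $(a-M)'$ has a nonnegative integral over each such half-line. So the second part is at least $\int k(r,r)(a-M)(r)q(r)\,dr$.

By (5), the two lower bounds add up to $\int k(r,r)b(r)q(r)\,dr$. This proves (4) for the new pair. ∎

**Proof of Theorem 4.** We first recall why sums of independent IFR variables are IFR. Such a variable has the law of $v(E)$, where $E$ is standard exponential and $v$, the inverse of the convex cumulative hazard, is concave. The set $\{(e,t):\sum_i v_i(e_i)\ge t\}$ is convex. Marginals of log-concave functions are log-concave (Prékopa, 1973), so the sum has a log-concave survival function.

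The pair $(Y_1,Y_1)$ is tail-monotone. Apply Lemma 2 repeatedly, with $R$ the current partial sum. ∎

**Proof of Theorem 5.** Let $\gamma(x)=\mathbb P(g=1\mid x)$, $\pi=\mathbb E\gamma$ and $\bar\gamma=\mathbb E[\gamma\mid\text{accepted}]$. Bayes' rule gives
$$\rho=\frac{\pi}{1-\pi}\cdot\frac{1-\bar\gamma}{\bar\gamma},$$
so $\rho$ is a decreasing function of $\bar\gamma$.

*Part 1.* Put $Y_i=u_i(X_i+B_i)$. Its cumulative hazard is that of $X_i$ composed with the convex increasing function $u_i^{-1}-B_i$. So $Y_i$ is IFR. Also $\gamma$ is a nondecreasing function of $(Y_1,\dots,Y_d)$. By Theorem 4, $\bar\gamma$ is nondecreasing in $\theta$. Letting $\theta\to-\infty$ shows that $\bar\gamma\ge\pi$, that is, $p_0\le p_1$.

To vary $B_1$, let $Z=(X_2,\dots,X_d)$ and $R=\sum_{i\ge2}Y_i$. This pair is tail-monotone by Theorem 4. Condition on $R>\theta-\sup u_1$, an event implied by acceptance. This preserves tail-monotonicity, the IFR property and independence from $X_1$.

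The variable $\tilde R=-u_1^{-1}(\theta-R)$ is a concave function of $R$ with positive derivative. So $\tilde R$ is IFR and $(Z,\tilde R)$ is tail-monotone. Acceptance is the event $X_1+\tilde R\ge-B_1$. By Lemma 2, $\bar\gamma$ is nonincreasing in $B_1$. The same argument applies to each $B_i$.

Lowering $\theta$ or raising a budget therefore replaces $p$ by a point $p'$ with $p_1'\ge p_1$ and $\rho'\ge\rho$. For rejection-proof $\Delta$,
$$\Delta(p')\le\Delta\big(\tfrac{p_1}{p_1'}p'\big)=\Delta(\rho'p_1,p_1)\le\Delta(p).$$
A cutoff that is strictly fairer on truthful data must be the lower one, and it remains at least as fair at every budget. For $s(x)=w\cdot x$, a norm budget $B$ simply lowers the cutoff by $B\|w\|_*$, where $\|\cdot\|_*$ is the dual norm.

*Part 2.* Suppose $u_1''(a)>0$. Let $X_1$ be logistic, with cumulative hazard $\Lambda(x)=\log(1+e^{k(x-a+1/2)})$. Then
$$\frac{\Lambda''(x)}{\Lambda'(x)}=\frac k{1+e^{k(x-a+1/2)}}.$$
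Allow only the first feature to be manipulated, and put
$$\ell(y)=\log\mathbb P\big(u_1(X_1+B_1)\ge y\big)=-\Lambda\big(u_1^{-1}(y)-B_1\big).$$
The sign of $\ell''(u_1(a))$ is that of $u_1''(a)/u_1'(a)-(\Lambda''/\Lambda')(a-B_1)$. For large $k$, it is positive when $B_1=0$ and negative when $B_1=1$.

Let the other features be independent and uniform on $[0,\epsilon]$. Put $R=\sum_{i\ge2}u_i(X_i)$ and $t=u_1(a)+\sum_{i\ge2}u_i(0)$. Let $\gamma\in(0,1)$ be a strictly increasing function of $R$. This population is regular, and
$$\bar\gamma(\theta)=\frac{\mathbb E[\gamma\,e^{\ell(\theta-R)}]}{\mathbb E[e^{\ell(\theta-R)}]},\qquad\bar\gamma'(t)=\operatorname{Cov}\big(\gamma,\ \ell'(t-R)\ \big|\ \text{accepted}\big).$$
For small $\epsilon$, this covariance is negative when $B_1=0$ and positive when $B_1=1$. So (1) holds, and the label construction gives a reversal. ∎

**Proof of Theorem 6.** We use the four-function localization theorem of Kannan, Lovász and Simonovits (1995), in the form given by Fradelizi and Guédon (2004). Let $f_1,f_2$ be upper semicontinuous and $f_3,f_4$ lower semicontinuous, all bounded and nonnegative on $\mathbb R^d$, and let $\kappa>0$. Suppose
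$$\Big(\int f_1\,d\mu\Big)\Big(\int f_2\,d\mu\Big)^\kappa\le\Big(\int f_3\,d\mu\Big)\Big(\int f_4\,d\mu\Big)^\kappa$$
holds for all point masses and all probability measures with a log-affine density on a segment. Then it holds for every log-concave probability measure.

*Reduction.* For $t,B\ge0$, let $P(t,B)=\mu(A+BK-t\delta)$. These sets are closed and convex, and they increase with $B$. They also increase with $t$, since $w\cdot\delta>0$ for every inner normal $w$. Group $g$ has rate $P(g,B)$, so the claim is
$$P(1,B)\,P(0,0)^\kappa\le P(0,B)\,P(1,0)^\kappa.\tag{6}$$
It suffices to check (6) on point masses and segments. Indeed, we can then apply localization with the two sets on the right replaced by their open $\epsilon$-neighborhoods, and let $\epsilon\to0$.

For point masses, (6) holds because all four sets contain $A$. So let $\mu$ have density proportional to $e^{\nu z}$ on $\{x_0+zv:0\le z\le1\}$. We may assume $P(0,0)>0$ and $B>0$.

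The set $I(t,B)=\{z\in\mathbb R:x_0+zv+t\delta\in A+BK\}$ is a closed interval. Since $A$ and $A+BK$ have the same recession cone, each endpoint is either always finite or always infinite. A finite left endpoint $l(t,B)$ is continuous, convex and nonincreasing in $t\ge0$. Right endpoints are handled by replacing $v$ with $-v$.

*Endpoint speeds.* Fix $t>0$ at which $l(\cdot,0)$ and $l(\cdot,B)$ are differentiable. Put
$$x=x_0+l(t,0)v+t\delta,\qquad x'=x_0+l(t,B)v+t\delta.$$
Let $w$ be an inner normal of $A$ at $x$, and let $w'$ be one of $A+BK$ at $x'$. Write $x'=\xi-Bn$ with $\xi\in A$ and $n\in K$. Since $x'$ minimizes $w'$ over $A+BK$, the point $\xi$ minimizes $w'$ over $A$, and $n$ maximizes $w'$ over $K$. In particular $w'\in C$.

The point $x_0+l(0,0)v+t\delta$ lies strictly inside both supporting half-spaces. Hence $w\cdot v>0$ and $w'\cdot v>0$. The function $\tau\mapsto w\cdot(x_0+l(\tau,0)v+\tau\delta)$ is minimized at $\tau=t$, and the same holds for $w'$ with $l(\tau,B)$. Differentiating gives
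$$|\partial_tl(t,0)|=\frac{w\cdot\delta}{w\cdot v},\qquad|\partial_tl(t,B)|=\frac{w'\cdot\delta}{w'\cdot v}.$$
Now $x-x'=hv=(x-\xi)+Bn$ for some $h\ge0$, and $w\cdot(x-\xi)\le0\le w'\cdot(x-\xi)$. So $h\,w\cdot v\le B\,w\cdot n$ and $h\,w'\cdot v\ge B\,w'\cdot n>0$. It follows that
$$\frac{|\partial_tl(t,B)|}{|\partial_tl(t,0)|}\le\frac{(w\cdot n)(w'\cdot\delta)}{(w\cdot\delta)(w'\cdot n)}\le\kappa.\tag{7}$$

*Integration.* Let $L$ be the length of $I(t,B)\cap[0,1]$. For almost every $t$, the derivative $\partial_t\log P(t,B)$ is a sum over the endpoints that lie in $(0,1)$. A left endpoint contributes its speed divided by $\int_0^Le^{\nu z}dz$. A right endpoint contributes its speed divided by $\int_0^Le^{-\nu z}dz$.

The length $L$ is nondecreasing in $B$. If an endpoint lies in $(0,1)$ at budget $B$, it also does at budget 0, because the intervals are nested and $P(0,0)>0$. So (7) gives
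$$\partial_t\log P(t,B)\le\kappa\,\partial_t\log P(t,0).$$
Integrating over $t\in[0,1]$ proves (6). The gap equals $p_1(1-\rho_B)$, which is at most $1-\rho_0^\kappa$.

*Sharpness.* Suppose $\kappa>1$. Take $w,w',n$ from the definition of $\kappa$, with quotient greater than 1, and scale so that $w\cdot\delta=w'\cdot\delta=1$. Put $m'=w'\cdot n$ and choose $m\in(m',w\cdot n)$. The vectors $w,w'$ are linearly independent, so some $v$ has $w\cdot v=m$ and $w'\cdot v=m'$.

Give group $g$ the features $Ev+g\delta$, where $E$ is exponential with rate $\nu$. Set
$$A=\{x:w\cdot x\ge mN,\ \ w'\cdot x\ge m'N\}.$$
Choose $B$ with $B(w\cdot n-m)\ge m/m'-1$, and take $N>B+1/m'$.

A truthful agent is accepted exactly when $E\ge N-g/m$. At budget $B$, the second constraint makes $E\ge N-B-g/m'$ necessary. This condition is also sufficient, because the move $Bn$ then satisfies both constraints. Hence
$$\rho_0=e^{-\nu/m},\qquad\rho_B=e^{-\nu/m'}=\rho_0^{m/m'}.$$
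We can choose $\nu$ to give any $\rho_0\in(0,1)$, and $m/m'$ can be made arbitrarily close to $\kappa$. As $N\downarrow B+1/m'$, the manipulated rate $p_1$ tends to 1, so the gap tends to $1-\rho_B$. If $\kappa=1$, the same calculation applies with $w=w'$, $v=n$ and $m=m'$. ∎
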